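# A short proof of the concentration inequalities for mean field particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral and Rio extended the inequalities of Bennett and Hoeffding to discrete generation mean field particle models. We give a short, self-contained proof of their theorem, under the same assumptions and with smaller constants. The particle error is a martingale plus a quadratic remainder. After conditioning on the deviation event, a single first moment estimate suffices for the remainder. This replaces the Khintchine inequalities, the summation of moments of all orders and the calculus of inverse Legendre–Fenchel transforms in the original proof. We also prove the time uniform estimates for mixing Feynman–Kac models.

## 1. Introduction

### 1.1. Mean field particle models

Consider measurable spaces $(E_n)_{n\ge0}$, a probability measure $\eta_0$ on $E_0$, and Markov kernels $K_{n,\mu}$ from $E_{n-1}$ to $E_n$, indexed by the probability measures $\mu$ on $E_{n-1}$. They define the nonlinear flow
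$$
\eta_n=\Phi_n(\eta_{n-1}),\qquad \Phi_n(\mu):=\mu K_{n,\mu}.
$$
Filtering equations, discretized McKean–Vlasov diffusions and collision models of gases have this form; see [3, 7]. We write $\Phi_{p,n}=\Phi_n\circ\cdots\circ\Phi_{p+1}$, with $\Phi_{n,n}=\mathrm{Id}$.

The flow is simulated with $N$ particles $\xi_p^1,\dots,\xi_p^N$, whose empirical measure is $\eta_p^N=N^{-1}\sum_i\delta_{\xi_p^i}$. Let $\mathcal F_p$ be generated by the particles up to time $p$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{p-1}$, the particles of generation $p$ are independent, with respective laws
$$
\kappa_0^i:=\eta_0,\qquad \kappa_p^i:=K_{p,\eta_{p-1}^N}(\xi_{p-1}^i,\cdot)\quad(p\ge1).
$$
The conditional mean of $\eta_p^N$ is $\bar\eta_p^N:=N^{-1}\sum_i\kappa_p^i$. It equals $\eta_0$ for $p=0$ and $\Phi_p(\eta_{p-1}^N)$ for $p\ge1$. The local and global errors are
$$
W_p^N:=\sqrt N\,(\eta_p^N-\bar\eta_p^N),\qquad V_n^N:=\sqrt N\,(\eta_n^N-\eta_n).
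$$

Throughout, $\mathcal P(E)$ is the set of probability measures on $E$, and $\mathcal B(E)$ is the set of bounded measurable functions. We put $\operatorname{osc}(f)=\sup f-\inf f$ and $\operatorname{Osc}_1(E)=\{f\in\mathcal B(E):\operatorname{osc}(f)\le1\}$. As in [7], kernels and operators are understood to be jointly measurable in their arguments. We leave aside the trivial case in which all measurable functions on the terminal space $E_n$ are constant.

### 1.2. Description of the main results

We assume that the maps $\Phi_n$ satisfy the first-order regularity condition of [7], recalled in Definition 3.1. It attaches two constants to $\Phi_{p,n}$: a bound $\beta_{p,n}$ on its derivative and a bound $\rho_{p,n}$ on its second-order remainder. In [7] these are denoted by $\beta(D\Phi_{p,n})$ and $\delta(R^{\Phi_{p,n}})$. The local variances are
$$
\sigma_0^2:=\sup_{f\in \operatorname{Osc}_1(E_0)}\operatorname{Var}_{\eta_0}(f),\qquad
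\sigma_p^2:=\sup_{f\in \operatorname{Osc}_1(E_p)}\ \sup_{\mu\in\mathcal P(E_{p-1})}\int\mu(dy)\operatorname{Var}_{K_{p,\mu}(y,\cdot)}(f).
$$
The inequalities involve the four parameters
$$
r_n:=\sum_{p=0}^n\rho_{p,n},\qquad
\bar\sigma_n^2:=\sum_{p=0}^n\sigma_p^2\beta_{p,n}^2,\qquad
\beta_n^2:=\sum_{p=0}^n\beta_{p,n}^2,\qquad
b_n^\star:=\max_{0\le p\le n}\beta_{p,n},
$$
and two increasing bijections of $[0,\infty)$,
$$
\varepsilon_0(\lambda):=\tfrac12\bigl(\lambda-\log(1+\lambda)\bigr),\qquad
\varepsilon_1(\lambda):=(1+\lambda)\log(1+\lambda)-\lambda .
$$
When $v=0$, the expression $v\,\varepsilon_1^{-1}(x/v)$ is read as $0$.

**Theorem 1.1** (Del Moral and Rio [7, Theorem 1.2]). *Let $N\ge1$, $n\ge0$, $f\in\operatorname{Osc}_1(E_n)$ and $x\ge0$. Each of the inequalities*
$$
V_n^N(f)\le\frac{r_n}{\sqrt N}\bigl(1+\varepsilon_0^{-1}(x)\bigr)+\sqrt N\,\bar\sigma_n^2\,b_n^\star\,\varepsilon_1^{-1}\Bigl(\frac{x}{N\bar\sigma_n^2}\Bigr),
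$$
$$
V_n^N(f)\le\frac{r_n}{\sqrt N}\bigl(1+\varepsilon_0^{-1}(x)\bigr)+\sqrt{2x}\,\beta_n
$$
*holds with probability greater than $1-e^{-x}$. The four parameters are bounded in $n$ under the stability condition (4.1) below, and in particular for mixing Feynman–Kac models.*

Our argument gives the following sharper form of the two inequalities.

**Theorem 1.2.** *Let $N,n,f,x$ be as above, and let $v\ge N\bar\sigma_n^2/(b_n^\star)^2$. Each of the inequalities*
$$
N[\eta_n^N-\eta_n](f)\le r_n(1+x/2)+v\,b_n^\star\,\varepsilon_1^{-1}(x/v),\tag{1.1}
$$
$$
N[\eta_n^N-\eta_n](f)\le r_n(1+x/2)+\beta_n\sqrt{Nx/2}\tag{1.2}
$$
*holds with probability greater than $1-e^{-x}$.*

The proof in [7] splits the error into a martingale and a quadratic remainder, and applies the classical Laplace estimates of Bennett [1] and Hoeffding [8] to the martingale. We keep this part. The difficulty is to control the remainder and add it to the martingale without loss in the confidence level. In [7] this takes four steps:

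1. A Khintchine inequality with Gaussian constants bounds all even moments of the local errors.
2. Minkowski's integral inequality transfers these bounds to the remainder.
3. The moment series is summed into a chi-square Laplace transform.
4. The two Laplace estimates are combined through the subadditivity and scaling properties of inverse Legendre–Fenchel transforms.

The lecture notes [6] extend this method to further Feynman–Kac particle estimates; see also the monograph [4]. Recent work such as [5] gives other high-probability bounds for Feynman–Kac models under weaker stability assumptions. We know of no earlier proof of Theorem 1.1 by a different method.

None of the four steps is needed here. We split the remainder at the level $r_nx/2$. By Hoeffding's inequality, the excess has mean at most $r_ne^{-x}$. Its conditional mean on any event of probability at least $e^{-x}$ is therefore at most $r_n$. Jensen's inequality bounds the conditional mean of the martingale on the same event, and the two conditional means add.

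Conditioning on a deviation event is a known device. It underlies Marton's argument [11] and appears in Massart [12, Chapter 2]. It amounts to bounding a quantile by the conditional value at risk, for which the truncation bound is due to Rockafellar and Uryasev [16]; see Pinelis [13] for the comparison with exponential bounds. Rio [14, 15] and Marchina [10] used this quantity for martingales and empirical processes. Our contribution is to apply it to the quadratic remainder of a particle model.

Section 2 presents the main example, and Section 3 the regularity condition. Section 4 deduces Theorem 1.1 from Theorem 1.2, which is proved in Sections 5.1 and 5.2. Appendices A.1 and A.2 check that the constants are finite, and that they are bounded in time in the example. Two complements are not needed for the main proof. Section 5.3 removes the term $r_nx/2$ from (1.2), and Appendix A.3 recovers the central limit theorem of [7].

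## 2. An illustrative example

Let $M$ be a Markov kernel on a space $E$, and let $G$ be a measurable function with $0<\inf G\le\sup G<\infty$. The homogeneous Feynman–Kac flow is defined by
$$
\Phi_n(\mu)=\Phi(\mu):=\frac{\mu Q}{\mu Q(1)},\qquad Q(y,dz):=G(y)M(y,dz).
$$
For $0\le c\le1/\sup G$, it is generated by the selection–mutation kernels
$$
K_\mu(y,\cdot)=cG(y)M(y,\cdot)+(1-cG(y))\,\Phi(\mu).
$$
The model is called *mixing* if, for some $m\ge1$ and $\epsilon>0$,
$$
M^m(y,\cdot)\ge\epsilon\,M^m(z,\cdot)\qquad\text{for all }y,z\in E.\tag{2.1}
$$

For $k\le m$, choose $a_k>0$ and $\gamma_k\ge1$ such that the product $G(X_0)\cdots G(X_{k-1})$ along the $M$-chain lies almost surely in $[a_k,\gamma_ka_k]$, for every starting point. One may always take $\gamma_k=(\sup G/\inf G)^k$. We put $a_0=\gamma_0=1$ and
$$
q:=\epsilon^{-1}\max_{k\le m}\gamma_k,\qquad \theta:=\epsilon^2/\gamma_{m-1}.\tag{2.2}
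$$

## 3. Some regularity properties

The following class is that of [7, Definition 3.1].

**Definition 3.1.** A map $\Phi:\mathcal P(E)\to\mathcal P(F)$ belongs to $\Upsilon(E,F)$ if
$$
\Phi(\mu)-\Phi(\eta)=(\mu-\eta)D_\eta\Phi+\mathcal R^\Phi(\mu,\eta),\tag{3.1}
$$
where the $D_\eta\Phi$ are bounded integral operators with $D_\eta\Phi(1)=0$, and if there are finite constants $\beta(\Phi),\rho(\Phi)$ and positive kernels $R_\eta$ such that, for all $\mu,\eta\in\mathcal P(E)$ and $f\in\mathcal B(F)$,
$$
\operatorname{osc}(D_\eta\Phi(f))\le\beta(\Phi)\operatorname{osc}(f),
$$
$$
|\mathcal R^\Phi(\mu,\eta)(f)|\le\int|(\mu-\eta)(g_1)\,(\mu-\eta)(g_2)|\;R_\eta(f,d(g_1,g_2)),
$$
$$
\int\operatorname{osc}(g_1)\operatorname{osc}(g_2)\,R_\eta(f,d(g_1,g_2))\le\rho(\Phi)\operatorname{osc}(f).
$$

Products can be replaced by squares at no cost. Write $\nu=\mu-\eta$ and $o_j=\operatorname{osc}(g_j)$. Pairs with $o_1o_2=0$ contribute nothing, and for the others
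$$
|\nu(g_1)\nu(g_2)|\le\tfrac12o_1o_2\bigl[\nu(g_1/o_1)^2+\nu(g_2/o_2)^2\bigr].
$$
Hence there are positive measures $\pi^\Phi_\eta(f,\cdot)$ on $\operatorname{Osc}_1(E)$, of mass at most $\rho(\Phi)\operatorname{osc}(f)$, such that
$$
|\mathcal R^\Phi(\mu,\eta)(f)|\le\int[(\mu-\eta)(g)]^2\,\pi^\Phi_\eta(f,dg).\tag{3.2}
$$

Our standing assumption is that $\Phi_n\in\Upsilon(E_{n-1},E_n)$ for all $n\ge1$. The class is closed under composition (Lemma A.1), so we may set
$$
\beta_{p,n}:=\beta(\Phi_{p,n}),\qquad\rho_{p,n}:=\rho(\Phi_{p,n}).
$$
The results hold for any admissible values of these constants. For the identity map, $\beta_{n,n}=1$ and $\rho_{n,n}=0$. In particular, $b_n^\star\ge1$.

## 4. Some consequences

**Proof of Theorem 1.1 from Theorem 1.2.** Since $\varepsilon_0(\lambda)\le\lambda/2$, we have $\varepsilon_0^{-1}(x)\ge2x\ge x/2$. Since $b_n^\star\ge1$, the choice $v=N\bar\sigma_n^2$ is allowed. Dividing (1.1) and (1.2) by $\sqrt N$ gives the two inequalities.

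Moreover, $\bar\sigma_n\le\beta_n$ and $b_n^\star\le\beta_n$. All four parameters are therefore bounded in $n$ if
$$
\sup_{n\ge0}\sum_{p=0}^n(\beta_{p,n}^2+\rho_{p,n})<\infty.\tag{4.1}
$$
Lemma A.2 verifies this condition for mixing Feynman–Kac models. ∎

Inserting the estimates of Lemma A.2 into Theorem 1.2 gives explicit uniform bounds. For instance, (1.2) yields the following.

**Corollary 4.1.** *For a mixing Feynman–Kac model, put $C=mq^2/\theta$. For all $N\ge1$, $n\ge0$, $f\in\operatorname{Osc}_1(E)$ and $x\ge0$, with probability greater than $1-e^{-x}$,*
$$
[\eta_n^N-\eta_n](f)\le\frac CN\Bigl(1+\frac x2\Bigr)+\sqrt{\frac{Cx}{2N}}.
$$

## 5. A conditional perturbation analysis

### 5.1. A lemma for independent variables

The estimates in (5.1) are those of Hoeffding and Bennett. We include their standard proof.

**Lemma 5.1.** *Let $\xi^1,\dots,\xi^N$ be independent, let $\operatorname{osc}(g)\le b$ with $b>0$, and put $S=\sum_i(g(\xi^i)-\mathbb Eg(\xi^i))$. For $t\ge0$,*
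$$
\log\mathbb Ee^{tS}\le\min\Bigl\{\frac{Nt^2\operatorname{osc}(g)^2}{8},\ \frac{\operatorname{Var}(S)}{b^2}\,(e^{tb}-1-tb)\Bigr\}.\tag{5.1}
$$
*If $\operatorname{osc}(g)\le1$, then for $x\ge0$,*
$$
\mathbb E\,(S^2/N-x/2)_+\le e^{-x}.\tag{5.2}
$$

*Proof.* Let $X$ be one summand and $\psi(t)=\log\mathbb Ee^{tX}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(t)$ is the variance of $X$ under the probability with density $e^{tX}/\mathbb Ee^{tX}$. This variance is at most $\operatorname{osc}(g)^2/4$. It is also at most $e^{tb}\,\mathbb EX^2$, because $X\le b$ and $\mathbb Ee^{tX}\ge1$. Integrating twice and adding over the summands gives (5.1).

If $\operatorname{osc}(g)\le1$, Markov's inequality for $e^{\pm tS}$ with $t=4\sqrt{u/N}$ gives $\mathbb P(S^2/N>u)\le2e^{-2u}$. Integrating over $u\ge x/2$ gives (5.2). ∎

### 5.2. Proof of Theorem 1.2

Write $T=N[\eta_n^N-\eta_n](f)$ and $b=b_n^\star$.

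*Step 1: the martingale.* We have $\Phi_{0,n}(\bar\eta_0^N)=\eta_n$, and $\Phi_{p,n}(\bar\eta_p^N)=\Phi_{p-1,n}(\eta_{p-1}^N)$ for $p\ge1$. Telescoping and applying (3.1) gives
$$
T=N\sum_{p=0}^n\bigl[\Phi_{p,n}(\eta_p^N)-\Phi_{p,n}(\bar\eta_p^N)\bigr](f)=\sum_{p=0}^n(S_p+R_p),\tag{5.3}
$$
where
$$
S_p:=\sum_{i=1}^N\bigl(h_p(\xi_p^i)-\kappa_p^i(h_p)\bigr),\qquad
h_p:=D_{\bar\eta_p^N}\Phi_{p,n}(f),\qquad
R_p:=N\,\mathcal R^{\Phi_{p,n}}(\eta_p^N,\bar\eta_p^N)(f).
$$
The function $h_p$ is determined by $\mathcal F_{p-1}$, and $\operatorname{osc}(h_p)\le\beta_{p,n}\le b$. By the definition of $\sigma_p$, taken at $\mu=\eta_{p-1}^N$ when $p\ge1$,
$$
\operatorname{Var}(S_p\mid\mathcal F_{p-1})=\sum_{i=1}^N\operatorname{Var}_{\kappa_p^i}(h_p)\le N\sigma_p^2\beta_{p,n}^2.
$$
Apply (5.1) conditionally on $\mathcal F_{p-1}$, successively for $p=n,\dots,0$. For $L:=\sum_pS_p$ and $t\ge0$, this gives
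$$
\log\mathbb Ee^{tL}\le\min\bigl\{N\beta_n^2t^2/8,\ v\,(e^{tb}-1-tb)\bigr\}.\tag{5.4}
$$

*Step 2: the remainder.* By (3.2), $R_p\le\int W_p^N(g)^2\,\pi_p(dg)$, where $\pi_p$ is a measure on $\operatorname{Osc}_1(E_p)$ that is determined by $\mathcal F_{p-1}$ and has mass at most $\rho_{p,n}$. Therefore
$$
Z_p:=(R_p-\rho_{p,n}\,x/2)_+\le\int\bigl(W_p^N(g)^2-x/2\bigr)_+\,\pi_p(dg).
$$
Conditionally on $\mathcal F_{p-1}$, the integrand has mean at most $e^{-x}$ by (5.2). So $\mathbb EZ_p\le\rho_{p,n}e^{-x}$, by Fubini's theorem. With $Z:=\sum_pZ_p\ge0$, we obtain
$$
T\le L+r_nx/2+Z,\qquad\mathbb EZ\le r_ne^{-x}.\tag{5.5}
$$

*Step 3: conditioning.* Let $A$ be any event with $\mathbb P(A)\ge e^{-x}$. Every nonnegative variable $Y$ satisfies $\mathbb E(Y\mid A)\le e^x\,\mathbb EY$. Thus $\mathbb E(Z\mid A)\le r_n$, and Jensen's inequality gives $e^{t\mathbb E(L\mid A)}\le e^x\,\mathbb Ee^{tL}$. Hence, for every $t>0$,
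$$
\mathbb E(T\mid A)\le r_n(1+x/2)+\frac{x+\log\mathbb Ee^{tL}}{t}.\tag{5.6}
$$
We bound the last fraction using (5.4).

- For $t=\beta_n^{-1}\sqrt{8x/N}$, it is at most $\beta_n\sqrt{Nx/2}$.
- For $t=b^{-1}\log(1+\lambda)$ with $\lambda=\varepsilon_1^{-1}(x/v)$, it is at most
$$
\frac{v\,\varepsilon_1(\lambda)+v\,(\lambda-\log(1+\lambda))}{b^{-1}\log(1+\lambda)}=v\,b\,\lambda .
$$

In the degenerate cases, let $t\downarrow0$ if $x=0$, and let $t\to\infty$ for the second bound if $v=0$.

Now let $c$ be the right-hand side of (1.1) or of (1.2). We have shown that $\mathbb E(T\mid A)\le c$ whenever $\mathbb P(A)\ge e^{-x}$. This conclusion is impossible for $A=\{T>c\}$. Hence $\mathbb P(T>c)<e^{-x}$. ∎

### 5.3. A variant with a bounded remainder

For the Hoeffding bound, Step 2 can also be avoided, by expanding one particle at a time. Jourdain and Tse [9] used this interpolation to prove central limit theorems for functionals of an i.i.d. sample.

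**Proposition 5.2.** *In (1.2), the term $r_n(1+x/2)$ can be replaced by $r_n$. The same holds in (1.1) if the measures $K_{p,\mu}(y,\cdot)$ do not depend on $y$.*

*Proof.* Join $\bar\eta_p^N$ to $\eta_p^N$ by the probability measures
$$
\mu_{p,i}:=\frac1N\Bigl(\sum_{j\le i}\delta_{\xi_p^j}+\sum_{j>i}\kappa_p^j\Bigr),\qquad 0\le i\le N.
$$
For $g\in\operatorname{Osc}_1(E_p)$ we have $|(\mu_{p,i}-\mu_{p,i-1})(g)|\le1/N$. By (3.2), the expansion of $\Phi_{p,n}(\mu_{p,i})(f)$ at $\mu_{p,i-1}$ has a remainder at most $\rho_{p,n}/N^2$. The telescoping sum in (5.3) then gives
$$
T\le r_n+L',\qquad L':=\sum_{p,i}\bigl(h_{p,i}(\xi_p^i)-\kappa_p^i(h_{p,i})\bigr),\qquad h_{p,i}:=D_{\mu_{p,i-1}}\Phi_{p,n}(f).
$$
The function $h_{p,i}$ has oscillation at most $\beta_{p,n}$ and depends only on the particles preceding $(p,i)$ in lexicographic order. Applying (5.1) to one particle at a time shows that $L'$ satisfies the first bound in (5.4).

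Under the additional hypothesis, $\operatorname{Var}_{\kappa_p^i}(h_{p,i})\le\sigma_p^2\beta_{p,n}^2$ for each $i$, so $L'$ satisfies the second bound too. We conclude as in Step 3. ∎

For general kernels, $\sigma_p^2$ controls only the average over the particles of the variances of one common function. This is why Section 5.2 uses a single function $h_p$ for the whole generation.

## Appendix

### A.1. A composition lemma

**Lemma A.1.** *If $\Phi\in\Upsilon(E,F)$ and $\Psi\in\Upsilon(F,H)$, then $\Psi\circ\Phi\in\Upsilon(E,H)$.*

*Proof.* Put $\nu=\mu-\eta$, $D=D_\eta\Phi$ and $D'=D_{\Phi(\eta)}\Psi$. Take $DD'$ as the first-order operator; it satisfies the oscillation bound with constant $\beta(\Phi)\beta(\Psi)$. The remainder, evaluated at $f$, is
$$
\mathcal R^\Phi(\mu,\eta)(D'f)+\mathcal R^\Psi(\Phi(\mu),\Phi(\eta))(f).
$$
The first term has a bound of the required form, with constant $\rho(\Phi)\beta(\Psi)$.

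For the second, let $g\in\operatorname{Osc}_1(F)$. Since $|\nu(u)|\le1$ on $\operatorname{Osc}_1(E)$, (3.2) gives $|\mathcal R^\Phi(\mu,\eta)(g)|\le\rho(\Phi)$. Therefore
$$
\bigl([\Phi(\mu)-\Phi(\eta)](g)\bigr)^2\le2\,\nu(Dg)^2+2\rho(\Phi)\int\nu(u)^2\,\pi_\eta^\Phi(g,du).
$$
Integrating against $\pi^\Psi_{\Phi(\eta)}(f,dg)$ gives a bound of the required form, with constant $2\rho(\Psi)\bigl(\beta(\Phi)^2+\rho(\Phi)^2\bigr)$. ∎

### A.2. Feynman–Kac semigroups

The following computation is the standard one; compare [3, Chapter 4] and [7, Appendix A.3].

**Lemma A.2.** *Assume (2.1), let $q,\theta$ be as in (2.2), and put $c_k=(1-\theta)^{\lfloor k/m\rfloor}$. Then $\Phi_{p,n}\in\Upsilon(E,E)$, with*
$$
\beta_{p,n}\le q\,c_{n-p},\qquad\rho_{p,n}\le q^2c_{n-p}.
$$
*Consequently, with $C=mq^2/\theta$,*
$$
b_n^\star\le q,\qquad r_n\le C,\qquad\beta_n^2\le C,\qquad\bar\sigma_n^2\le C\sup_p\sigma_p^2 .
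$$

*Proof.* For $k\le m$ we have $a_kM^k\le Q^k\le\gamma_ka_kM^k$. With (2.1), this gives $Q^m(y,\cdot)\le q\,Q^m(z,\cdot)$ for all $y,z$. Using the first bound for $k<m$ and the second for $k\ge m$, we get
$$
\sup Q^k(1)\le q\inf Q^k(1)\qquad(k\ge0).\tag{A.1}
$$

Put $P_kf=Q^k(f)/Q^k(1)$. For $k\ge m$ we have $P_k=UP_{k-m}$, where $U\varphi=Q^m(w\varphi)/Q^m(w)$ and $w=Q^{k-m}(1)$. Since $Q^m(y,\cdot)=G(y)\,MQ^{m-1}(y,\cdot)$, every $\varphi\ge0$ satisfies
$$
U\varphi(y)\ge\frac{1}{\gamma_{m-1}}\frac{M^m(w\varphi)(y)}{M^m(w)(y)}\ge\theta\,\frac{M^m(w\varphi)(z)}{M^m(w)(z)}.
$$
Fixing $z$, we see that all the probability measures $U(y,\cdot)$ share a component of mass $\theta$. So $U$ contracts oscillations by the factor $1-\theta$. By induction, $\operatorname{osc}(P_kf)\le c_k\operatorname{osc}(f)$.

Now let $k=n-p$, fix $\eta$, and set
$$
u:=\frac{Q^k(1)}{\eta Q^k(1)},\qquad h=D_\eta\Phi_{p,n}(f):=u\,\bigl(P_kf-\eta(uP_kf)\bigr).
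$$
Since $\eta(u)=1$ and $\eta(h)=0$,
$$
[\Phi_{p,n}(\mu)-\Phi_{p,n}(\eta)](f)=\frac{\mu(h)}{\mu(u)}=(\mu-\eta)(h)-\frac{(\mu-\eta)(u)\,(\mu-\eta)(h)}{\mu(u)}.
$$
By (A.1), $u\le q$ and $\operatorname{osc}(u)/\inf u\le q$. The number $\eta(uP_kf)$ lies between $\inf P_kf$ and $\sup P_kf$, so $\operatorname{osc}(h)\le q\,c_k\operatorname{osc}(f)$. This bounds $\beta_{p,n}$.

To bound $\rho_{p,n}$, take for $R_\eta(f,\cdot)$ the point mass at $(u,h)$ with weight $1/\inf u$. The remaining assertions follow from $c_k\le1$ and $\sum_{k\ge0}c_k=m/\theta$. ∎

### A.3. The central limit theorem

The other result of [7], its Theorem 1.1, follows from the concentration bound by the usual argument with conditional characteristic functions; compare [2]. It uses the additional Lipschitz condition $(K)$ of [7]: for some positive kernels $T_{p,\eta}$ and finite constants $C_p$,
$$
\|[K_{p,\mu}-K_{p,\eta}](f)\|_\infty\le\int|(\mu-\eta)(g)|\,T_{p,\eta}(f,dg),\qquad
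\int\operatorname{osc}(g)\,T_{p,\eta}(f,dg)\le C_p\operatorname{osc}(f).
$$
Put $\Gamma_{p,\mu}f=K_{p,\mu}(f^2)-(K_{p,\mu}f)^2$. Let $s_0^2(f)=\operatorname{Var}_{\eta_0}(f)$, and $s_p^2(f)=\eta_{p-1}(\Gamma_{p,\eta_{p-1}}f)$ for $p\ge1$.

**Corollary A.3.** *Under $(K)$, the fields $(W_p^N)_{p\ge0}$ converge in finite-dimensional distributions to independent centered Gaussian fields $(W_p)_{p\ge0}$, linear in $f$, with $\mathbb EW_p(f)^2=s_p^2(f)$. In the same sense, $V_n^N$ converges to $\sum_{p=0}^nW_p\,\mathcal D_{p+1}\cdots\mathcal D_n$, where $\mathcal D_p=D_{\eta_{p-1}}\Phi_p$.*

*Proof.* Applying (1.2) to $\pm g$ shows that, for each $p$, $\mathbb EV_p^N(g)^2$ is bounded uniformly in $N$ and in $g\in\operatorname{Osc}_1(E_p)$. Together with $(K)$ for $f$ and $f^2$, this gives, for $p\ge1$,
$$
\operatorname{Var}(W_p^N(f)\mid\mathcal F_{p-1})=\eta_{p-1}^N\bigl(\Gamma_{p,\eta_{p-1}^N}f\bigr)\longrightarrow s_p^2(f)\quad\text{in }L^1.
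$$
For $p=0$ the variance equals $s_0^2(f)$.

Given $\mathcal F_{p-1}$, the variable $W_p^N(f)$ is a sum of $N$ independent centered terms bounded by $\operatorname{osc}(f)/\sqrt N$. Taylor's formula therefore gives
$$
\mathbb E\bigl(e^{\mathrm iW_p^N(f)}\mid\mathcal F_{p-1}\bigr)=e^{-\operatorname{Var}(W_p^N(f)\mid\mathcal F_{p-1})/2}+O(N^{-1/2}),
$$
with a deterministic error bound. By successive conditioning,
$$
\mathbb E\exp\Bigl(\mathrm i\sum_{p=0}^nW_p^N(f_p)\Bigr)\longrightarrow\prod_{p=0}^ne^{-s_p^2(f_p)/2}
$$
for all $f_p\in\mathcal B(E_p)$. By linearity, this proves the first assertion.

Finally, $V_0^N=W_0^N$. For $p\ge1$, (3.1), (3.2) and the second moment bound give
$$
\mathbb E\bigl|V_p^N(f)-W_p^N(f)-V_{p-1}^N(\mathcal D_pf)\bigr|=O(N^{-1/2}).
$$
Iterating this estimate proves the second assertion. ∎

## References

[1] Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.

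[2] Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32** 2385–2411.

[3] Del Moral, P. (2004). *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, New York.

[4] Del Moral, P. (2013). *Mean Field Simulation for Monte Carlo Integration*. Chapman & Hall/CRC, Boca Raton.

[5] Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[6] Del Moral, P., Hu, P. and Wu, L. (2011). On the concentration properties of interacting particle processes. INRIA Research Report 7677; arXiv:1107.1948.

[7] Del Moral, P. and Rio, E. (2011). Concentration inequalities for mean field particle models. *Ann. Appl. Probab.* **21** 1017–1052. arXiv:1211.1837.

[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

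[9] Jourdain, B. and Tse, A. (2020). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. arXiv:2002.01458.

[10] Marchina, A. (2021). Concentration inequalities for suprema of unbounded empirical processes. *Ann. H. Lebesgue* **4** 831–861.

[11] Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32** 445–446.

[12] Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Math. **1896**. Springer, Berlin.

[13] Pinelis, I. (2013). An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. arXiv:1310.6025.

[14] Rio, E. (2017). About the constants in the Fuk–Nagaev inequalities. *Electron. Commun. Probab.* **22**.

[15] Rio, E. (2021). Upper bounds for superquantiles of martingales. *C. R. Math.* **359** 813–822.

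[16] Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* **2** 21–41.
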